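# Cyclic Fixing In Missing Data Models: Identification Without A Closed Form

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixing algorithms for missing data models of a directed acyclic graph recover propensity scores along a total or a partial order. We ask whether an order must exist at all. We exhibit a graph with four partially observed variables in which two propensity scores determine each other, and the resulting cycle has a unique fixed point. The target law is identified by a smooth functional that cannot be expressed in radicals, even generically. In fact, the number fields generated by the target law at rational observed laws are exactly the totally real fields. Hence no algorithm that returns a closed form is complete. We give a graphical criterion under which such cycles are solved by a geometrically convergent iteration, and show that one more score in the cycle can destroy identification. For unrestricted target laws, four variables are the fewest for which a closed form can fail to exist.

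## 1 INTRODUCTION

When data are missing not at random, the distribution of interest, or target law, can be recovered only under assumptions on the missingness process. A directed acyclic graph (DAG) is a convenient way to state them [10]. Identification then proceeds by recovering the propensity score of each missingness indicator and dividing by it, an operation called fixing.

Early methods fixed indicators in sequence, as in causal inference [16], or in parallel [10, 15]. Bhattacharya, Nabi, Shpitser and Robins [2] showed that neither is enough, and introduced fixing schedules given by partial orders. Guo and Nabi [4] developed this approach into a constructive algorithm. A complete criterion is known for the full law, which includes the indicators [12], and several obstructions are known for the target law [7, 11].

The step from total to partial orders suggests a question that we have not seen asked: *must a fixing schedule be acyclic?* Suppose that each of two propensity scores can be obtained once the other is known, but neither can be obtained first. The two steps could still have a unique consistent solution.

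We show that this happens in a DAG with four variables, and that no other derivation avoids the cycle. The target law in this DAG is identified and estimable at the root-$n$ rate. Yet no finite sequence of arithmetic operations, root extractions and case distinctions computes it from the observed law. This rules out fixing schedules, odds ratio factorizations [12], searches over do-calculus derivations [17], and any combination of these with linear algebra.

The closest earlier result is due to Kivva, Novik and Kiyavash [8], who show that do-calculus is incomplete for a data fusion problem. Their functional comes from a linear system and is rational outside a degenerate set. They mention the Abel–Ruffini theorem as an analogy; in our example it is the actual obstruction.

Several of our ingredients are known. The invariance of odds ratios under selection is classical [3, 13] and has been used in missing data DAGs [5, 12]. Implicitly defined functionals occur in additive nonignorable models [6, 14], which assume a link function and external marginal information. We assume only conditional independences. The use of Galois groups to exclude closed forms follows work in optimization such as [1].

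Section 2 sets up notation and Section 3 describes the example. Section 4 gives a general cyclic algorithm, and Section 5 shows that closed forms cannot replace it. Section 6 concludes. The longer proofs are in the Appendix.

## 2 PRELIMINARIES

### 2.1 MISSING DATA MODELS OF A DAG

Let $X_1,\dots,X_k$ have finite state spaces. These are the underlying variables, written $X_i^{(1)}$ in [2]. The variable $X_i$ is recorded when $R_i=1$ and missing when $R_i=0$.

A missing data DAG gives each $R_i$ the parents $X_{A_i}$ and $R_{B_i}$, where $A_i,B_i\subseteq\{1,\dots,k\}$. Its model consists of all strictly positive laws
$$p(x,r)=p(x)\prod_{i=1}^k p(r_i\mid x_{A_i},r_{B_i}).\tag{1}$$
The *target law* $p(x)$ is unrestricted. The *observed law* is the table of probabilities $p(x_{\{i:\,r_i=1\}},R=r)$, which we call cells. A quantity is *identified* if, for every choice of finite state spaces, laws in the model with the same observed law agree on it.

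We leave out always observed variables. Our identification results apply within their strata, and our counterexamples persist when they are added as independent noise.

Write $\pi_j(x)$ for the probability of $R_j=1$ given its parents, with all parent indicators equal to $1$. Write $\pi_j^i(x)$ for the same probability with $R_i=0$ and all other parent indicators equal to $1$. Then
$$p(x)=p(x,R=\mathbf 1)\Big/\prod_j\pi_j(x).\tag{2}$$
An edge $X_i\to R_i$ is *self-censoring*. A structure $X_i\to R_j\leftarrow R_i$ is a *colluder* [2].

### 2.2 CLOSED FORMS

For given state spaces, a *closed form* is a finite decision tree whose inputs are the cells and rational constants. It may use arithmetic operations, principal real or complex roots, and equality and inequality tests. The functionals of [2, 4, 10, 12, 15, 17] are closed forms, and so is Gaussian elimination.

If all cells are rational, the output of a closed form lies in a radical extension of $\mathbb Q$. By Galois' theorem, its minimal polynomial then has a solvable Galois group.

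A finite extension of $\mathbb Q$ is *totally real* if all conjugates of all its elements are real.

## 3 AN EXAMPLE OF AN IDENTIFIED CYCLE

For $k\ge2$, let the *ring* $\mathcal C_k$ have $A_i=\{i+1\}$ for $i<k$, $A_k=\{1\}$, $B_1=\emptyset$, and $B_i=\{1,i-1\}$ for $i\ge2$. Our main example is $\mathcal C_4$, whose only colluder is $X_1\to R_4\leftarrow R_1$.

| Indicator | $R_1$ | $R_2$ | $R_3$ | $R_4$ |
|---|---|---|---|---|
| Parents in $\mathcal C_4$ | $X_2$ | $X_3,R_1$ | $X_4,R_1,R_2$ | $X_1,R_1,R_3$ |

Among records with $R_1=1$ we can fix $R_4,R_3,R_2$ in that order, since each step reveals the missing parent of the next indicator. This identifies $q(x)=p(x,R_1=1)$. With $a(x_2)=(1-\pi_1)/\pi_1$, the target law is $q(x)\{1+a(x_2)\}$, so it remains to find $a$.

Let $E_q$ denote expectation under the law proportional to $q$. The observed quantity $n(x_2)=p(x_2,R_1=0,R_2=1)$ satisfies
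$$n(x_2)=q(x_2)\,a(x_2)\,E_q[\pi_2^1(X_3)\mid x_2].\tag{3}$$
Thus $\pi_2^1$ determines $\pi_1$.

To find $\pi_2^1$ we would like to fix $R_4$ and $R_3$ among records with $R_1=0$, but the colluder prevents this. What we do observe is
$$\frac{p(x_3,x_4,R=0011)}{p(x_3,x_4,R=0111)}=\frac{1-\pi_2^1(x_3)}{\pi_2^1(x_3)}\cdot\frac{p(R_3=1\mid x_4,R_1=0,R_2=0)}{p(R_3=1\mid x_4,R_1=0,R_2=1)}.$$
Let $o(x_3)$ be the left side at a reference value of $x_4$. Then $\pi_2^1=1/(1+\lambda o)$ for an unknown constant $\lambda>0$. If $a$ were known, $\lambda$ would be the unique value that reproduces $p(R_1=0,R_2=0)$. Thus $\pi_1$ determines $\pi_2^1$.

The cycle can be closed. Let $M=p(R_1=0)=\sum_{x_2}q(x_2)a(x_2)$. By (3),
$$F(\lambda)=M,\qquad F(t)=\sum_{x_2}\frac{n(x_2)}{E_q[\{1+t\,o(X_3)\}^{-1}\mid x_2]}.\tag{4}$$
The function $F$ is known and strictly increasing on $[0,\infty)$. Hence $\lambda$, $a$ and the target law are identified.

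For instance, let $X_2,X_3$ be binary, with $o=(1,4)$, $q(X_3=1\mid x_2)=(2/3,1/3)$, $n=(1/8,1/8)$ and $M=1/2$. Then (4) becomes $20\lambda^3+9\lambda^2-5\lambda-2=0$. A nonlinear equation alone does not exclude a simpler formula, since (4) uses only a few of the cells. We return to this in Section 5.

## 4 A CYCLIC IDENTIFICATION ALGORITHM

In this section the DAG is arbitrary, except that it has no self-censoring edge. For each $i$, define three sets of indicator indices:

- $N_i$ indexes the non-descendants of $R_i$;
- $D_i$ indexes the proper descendants of $R_i$;
- $K_i$ consists of those $j\in D_i$ such that $R_j$ equals, or is an ancestor of, some $R_l$ with $l\in A_i$.

A *gate* of $R_i$ is a child $R_j$ with $j\in K_i$. We call the gate

- *direct* if $i\notin A_j$ and $A_j\cap D_j=\emptyset$;
- *separable* if $i\notin A_j$ and $A_l\cap(A_j\cup\{i,j\})=\emptyset$ for every child $R_l$ of $R_j$.

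**Lemma 1.** *If $R_j$ is a direct gate of $R_i$, then $\pi_j^i$ is identified. If it is separable, then $\pi_j^i=1/(1+\lambda o)$ for an identified positive function $o(x_{A_j})$ and some constant $\lambda>0$.*

*Proof.* By the local Markov property, $\pi_j^i$ is the probability of $R_j=1$ given $x_{A_j}$, $R_i=0$ and $R_{N_j\setminus\{i\}}=\mathbf 1$. For a direct gate $A_j\subseteq N_j\setminus\{i\}$, so this probability is observed.

For a separable gate, let $r$ be the pattern missing only $X_i$, and $r'$ the pattern missing only $X_i$ and $X_j$. In $p(x,r')/p(x,r)$, all factors of (1) cancel except those of $R_j$ and its children. The ratio is therefore $(1-\pi_j^i)/\pi_j^i$ times a function of variables indexed outside $A_j\cup\{i,j\}$. It involves neither $x_i$ nor $x_j$, so it is unchanged when both are summed out of the numerator and the denominator. Hence it is observed. Setting the variables indexed outside $A_j\cup\{i,j\}$ to reference values gives $o$. ∎

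Suppose that the following hold for $R_i$:

1. $\pi_j$ is identified for every $j\in D_i$.
2. $\pi_j^i$ is identified for every gate $R_j$ of $R_i$, with at most one exception $R_g$, which is separable.

Write $A=A_i$, $N=N_i$ and $K=K_i$. Since $A\subseteq N\cup K$, and $\pi_j^i=\pi_j$ when $R_j$ is not a child of $R_i$, the following are identified:
$$q(x)=p(x,R_N=\mathbf 1,R_i=1)=\frac{p(x,R=\mathbf 1)}{\prod_{j\in D_i}\pi_j(x)},\qquad h(x)=\prod_{j\in K\setminus\{g\}}\pi_j^i(x),$$
$$n(x_A)=p(x_A,R_N=\mathbf 1,R_i=0,R_K=\mathbf 1),\qquad M=p(R_N=\mathbf 1,R_i=0).$$

Take $o$ from Lemma 1 applied to $R_g$. Starting from any $t>0$, *cyclic fixing* alternates two steps. The first treats $1/(1+to)$ as the score of $R_g$ and computes the implied odds of $R_i=0$:
$$a_t(x_A)=\frac{n(x_A)}{q(x_A)\,E_q[h/(1+to)\mid x_A]}.\tag{5}$$
The second uses these odds to correct the score of $R_g$:
$$t\leftarrow t\,\frac{M-F(0)}{F(t)-F(0)},\qquad F(t)=\sum_{x_A}q(x_A)\,a_t(x_A).\tag{6}$$
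If there is no exceptional gate, we let the product in $h$ run over all of $K$ and evaluate (5) once with $o=0$.

**Proposition 1.** *Under conditions 1 and 2, $\pi_i$ is identified. If there is an exceptional gate, then $\pi_i=1/(1+a_\lambda)$, where $\lambda$ is the unique positive solution of $F(\lambda)=M$. Moreover, the iterates $t_0,t_1,\dots$ of (6) satisfy*
$$|\log t_\ell-\log\lambda|\le\gamma^\ell\,|\log t_0-\log\lambda|,\qquad \gamma=\Big(\frac{\max o-\min o}{\max o+\min o}\Big)^2<1.$$

*Proof.* Let $a=(1-\pi_i)/\pi_i$. Then $p(x,R_N=\mathbf 1,R_i=0)=q(x)a(x_A)$, so $M=\sum q(x_A)a(x_A)$. The index set $N\cup\{i\}\cup K$ is closed under taking parent indicators. Summing the other indicators out of (1) gives
$$n(x_A)=q(x_A)\,a(x_A)\,E_q\Big[\prod_{j\in K}\pi_j^i\,\Big|\,x_A\Big].$$
This settles the case with no exception. Otherwise it shows that $a=a_\lambda$ and $F(\lambda)=M$, where $\lambda$ is the constant of Lemma 1.

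The function $F$ is a positive combination of functions $\varphi(t)=1/\tilde E[(1+to)^{-1}]$, where $\tilde E$ is expectation under the law proportional to $h(x)q(x\mid x_A)$. Each $\varphi$ is a harmonic mean of positive increasing affine functions, so it is concave and strictly increasing. This proves uniqueness.

Direct calculation gives $\varphi'(0)=\tilde E[o]$ and $\varphi'(\infty)=1/\tilde E[1/o]$. Kantorovich's inequality states that $\tilde E[o]\,\tilde E[1/o]\le 1/(1-\gamma)$. Together with concavity, this yields
$$(1-\gamma)\,tF'(0)\le tF'(t)\le F(t)-F(0)\le tF'(0).$$
As a map of $\log t$, the update (6) fixes $\log\lambda$ and has derivative $1-tF'(t)/\{F(t)-F(0)\}\in[0,\gamma]$. ∎

**Corollary 1.** *Suppose every indicator has at most one gate that is not direct, and any such gate is separable. Then the target law is identified. Its plug-in estimator from an i.i.d. sample is root-$n$ consistent and asymptotically normal.*

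*Proof.* Apply Lemma 1 and Proposition 1 in reverse topological order, and then use (2). Since $F'>0$, the implicit function theorem makes each step analytic in the cells, on a neighborhood of every observed law in the model. The delta method applies. ∎

In $\mathcal C_k$, the only gate of $R_i$, for $i<k$, is $R_{i+1}$. It is separable when $k\ge4$. The ring $\mathcal C_2$ is the non-identified criss-cross structure of [11], and $\mathcal C_3$ is not identified by Lemma 2 in the Appendix. So the target law of $\mathcal C_k$ is identified if and only if $k\ge4$.

The restriction to one exceptional gate cannot be dropped. Let $\mathcal C_4^+$ be $\mathcal C_4$ with a twin of the second variable: add $X_5$, $R_5$ and the edges $X_3\to R_5$, $R_1\to R_5$, $R_5\to R_3$ and $X_5\to R_1$.

**Proposition 2.** *In $\mathcal C_4^+$, the scores $\pi_2,\dots,\pi_5$ are identified and both gates of $R_1$ are separable, but the target law is not identified.*

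## 5 IDENTIFICATION WITHOUT A CLOSED FORM

We now show that the cells left unused by (4) cannot simplify it. Write $|X_i|$ for the number of states of $X_i$.

**Proposition 3.** *Consider the model of $\mathcal C_4$.*

*(i) If the observed law is rational, the target probabilities generate a totally real number field.*

*(ii) Let $|X_2|=m\ge2$, $|X_3|=2$, $|X_4|\ge4m$ and $|X_1|\ge2m|X_4|$. Let $L\subset\mathbb R$ be any totally real field of degree at most $m+1$. The laws whose observed law is rational and whose target probabilities generate $L$ are dense in the model.*

**Corollary 2.** *For state spaces as in Proposition 3(ii) with $m\ge4$, every closed form fails to return the target law of $\mathcal C_4$ at almost every law in the model. Hence no sound identification algorithm that returns closed forms is complete.*

*Proof.* Let $f(t)=t(t^2-1)(t^2-4)-1$. It is negative at $-2,-1,0,1,2$ and positive at $-3/2,1/2,3$, so it has five real roots. Modulo $5$ it is the irreducible polynomial $t^5-t-1$. Modulo $11$ its irreducible factors are $t-5$, $t+3$ and $t^3+2t^2+3t+3$.

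By Dedekind's theorem, the degrees in a squarefree factorization modulo a prime form a cycle type in the Galois group. The group of $f$ thus contains a 5-cycle and a 3-cycle. It therefore contains $A_5$ and is not solvable.

Apply Proposition 3(ii) to the field generated by a root of $f$. On a dense set of laws, the cells are rational and some target probability lies in no radical extension of $\mathbb Q$. The set of parameters where a given closed form is correct therefore has empty interior. It is semialgebraic, so it has Lebesgue measure zero. ∎

At least one colluder is needed for such an example. Without colluders and self-censoring, the odds ratio factorization of [12] gives a closed form for the full law. Four variables are needed as well.

**Proposition 4.** *If $k\le3$ and the target law is identified, then it has a closed form that uses no roots.*

## 6 DISCUSSION AND CONCLUSION

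Fixing schedules need not be acyclic, and no finite algebraic manipulation makes up for excluding cycles. A complete algorithm for the target law would have to return implicitly defined functionals. In particular, failure of the algorithms in [2, 4, 17] does not certify non-identification, even for four variables and an unrestricted target law.

We do not claim that Corollary 1 is complete. Our identification results use strict positivity, and Corollary 2 uses state spaces of sizes at least $(128,4,2,16)$. We leave open how small these can be, and whether some identified DAG requires a cycle that cannot be reduced to scalar equations.

## 7 APPENDIX

### A. The observed laws of $\mathcal C_4$ and $\mathcal C_4^+$

In $\mathcal C_4$ put $y=x_2$ and $r=r_2$. In $\mathcal C_4^+$ put $y=(x_2,x_5)$ and $r=(r_2,r_5)$. In both, put $z=x_3$, $w=x_4$ and $v=x_1$. A law is specified by:

- the table $q(x)=p(x,R_1=1)=q(y)q(z\mid y)q(w\mid y,z)q(v\mid y,z,w)$;
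- the scores of the remaining indicators at $R_1=1$;
- the odds $a(y)$ of $R_1=0$;
- $b(r\mid z)=p(r\mid z,R_1=0)$, which has two factors in $\mathcal C_4^+$;
- $c_r(w)=p(R_3=1\mid w,R_1=0,r)$ and $d_s(v)=p(R_4=1\mid v,R_1=0,R_3=s)$.

We ignore the constraint that the total mass is one. It is restored by dividing $q$ by the sum of all cells, which preserves both rationality and equality of observed laws.

Cells with $R_1=1$ are polynomials, with integer coefficients, in the first two items. For the other cells, put $u(y,z,r)=q(y,z)a(y)b(r\mid z)$ and $\bar d_s(y,z,w)=E_q[d_s\mid y,z,w]$, and define
$$\begin{aligned}
T_1(y,r)&=\textstyle\sum_z u(y,z,r),\\
T_2(y,z,r)&=u(y,z,r)\,E_q[c_r\mid y,z],\\
T_3(y,z,w,r)&=u(y,z,r)\,q(w\mid y,z)\,c_r(w)\,\bar d_1(y,z,w),\\
T_4(y,w,r)&=\{1-c_r(w)\}\textstyle\sum_z u(y,z,r)\,q(w\mid y,z)\,\bar d_0(y,z,w).
\end{aligned}$$
The cells with $R_1=0$ and $(R_3,R_4)=11,\,01,\,10,\,00$ are obtained, respectively, from
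$$T_3,\qquad T_4,\qquad T_2-\textstyle\sum_wT_3,\qquad T_1-\sum_zT_2-\sum_wT_4$$
by summing over the coordinates of $y$ that are missing under $r$. We call the same sums of $T_1$ its *observed margins*.

We also use the following device. Call $V$ a *noisy copy* of $W$ if the two have the same state space and the matrix $q(V\mid W)$ is positive and invertible. The equation $E_q[f(V)\mid W]=g(W)$ then has a unique solution $f$ for every $g$. If $g$ tends to a constant, $f$ tends to the same constant.

### B. Proof of Proposition 3

**(i)** If the cells are rational, so are $q,o,n$ and $M$ in (4). Since $F$ is not constant, $\lambda$ is algebraic, and each of its conjugates solves $F(t)=M$.

If $\operatorname{Im}t>0$, every $(1+to)^{-1}$ has negative imaginary part. The reciprocal of any average of these numbers has positive imaginary part, so $\operatorname{Im}F(t)>0$. By symmetry, $F(t)=M$ has no non-real solution. Thus $\mathbb Q(\lambda)$ is totally real, and so is the subfield generated by the target probabilities.

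**(ii)** We start from any law in the model and make three rounds of arbitrarily small perturbations. Let $y\in\{1,\dots,m\}$ and $z\in\{0,1\}$. Reparameterize $b$ and $c_0$ by
$$b(0\mid z)/b(1\mid z)=\lambda\omega^z,\qquad c_0(w)=\rho(w)c_1(w)/\lambda.$$

*Step 1: general position.* Make $q,\omega,\rho$ and the scores at $R_1=1$ rational, in such a way that:

- (a) $\omega\ne1$, and the numbers $\tau_y=q(z=1\mid y)$ are distinct;
- (b) the linear map $c\mapsto(E_q[c\mid y,z],\,E_q[\rho c\mid y,z])_{y,z}$ is onto;
- (c) the linear map $d\mapsto(E_q[d\mid y,z,w])_{y,z,w}$ is onto.

This is possible because each condition holds off the zero set of a nonzero polynomial. For (b), a maximal minor is nonzero when each $(y,z)$ puts its mass on its own pair of values of $w$, and $\rho$ differs within each pair. For (c), let each $(y,z,w)$ put its mass on its own value of $v$. The assumed state spaces allow both choices.

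*Step 2: moving $\lambda$ into $L$.* The numbers $s_y=(1-\tau_y)\omega+\tau_y$ are rational, distinct, and strictly between $1$ and $\omega$. Equation (3) reads
$$a(y)=\frac{n(y)}{q(y)}\cdot\frac{(1+\lambda)(1+\omega\lambda)}{1+s_y\lambda}.\tag{7}$$
Put $S(t)=\prod_y(1+s_yt)$. By (4), $\lambda$ is a root of
$$P(t)=(1+t)(1+\omega t)\sum_y n(y)\frac{S(t)}{1+s_yt}-M\,S(t).\tag{8}$$
This polynomial has degree $m+1$. All its roots are real by the half-plane argument in (i), which does not use rationality.

Let $\ell=[L:\mathbb Q]$. The $\ell$ embeddings of $L$ map it densely into $\mathbb R^\ell$. So there is $\tilde\lambda\in L$ close to $\lambda$ whose $\ell$ conjugates are distinct and close to $\ell$ of the roots of $P$, counted with multiplicity. It generates $L$. Approximating the remaining roots and the leading coefficient by rationals gives $\tilde P\in\mathbb Q[t]$, close to $P$, with $\tilde P(\tilde\lambda)=0$.

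We now write $\tilde P$ in the form (8). Change only $s_1$, to $\tilde s_1$, and let $\tilde S$ be the new product. We require
$$\tilde P(-1)/\tilde S(-1)=\tilde P(-1/\omega)/\tilde S(-1/\omega).$$
For $P$ and $S$, both sides equal $-M\ne0$. The requirement therefore prescribes a rational value for the nonconstant Möbius function $(1-\tilde s_1/\omega)/(1-\tilde s_1)$, close to its value at $s_1$. So it has a rational solution $\tilde s_1$ close to $s_1$. Call the common value of the two sides $-\tilde M$.

Then $\tilde P+\tilde M\tilde S$ is divisible by $(1+t)(1+\omega t)$, with quotient of degree at most $m-1$. The $m$ polynomials $\tilde S(t)/(1+\tilde s_yt)$ are a basis for such polynomials. The coordinates $\tilde n(y)$ of the quotient in this basis are rational and close to $n(y)$.

Change $\tau_1$ to the rational value that gives $\tilde s_1$, drop the tildes, and define $a$ by (7). Conditions (a)–(c) still hold, and $P(\lambda)=0$ gives $\sum_yq(y)a(y)=M$. The observed margins of $T_1$ are now the rational numbers $n(y)$ and $M-\sum_yn(y)$.

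All $a(y)$ lie in $\mathbb Q(\lambda)=L$. Conversely, $a(1)/a(2)$ is a nonconstant Möbius function of $\lambda$ with rational coefficients. Hence the target probabilities $q(x)\{1+a(y)\}$ generate $L$.

*Step 3: making the other cells rational.* We perturb $c_1$, $d_1$ and $d_0$ in turn. This changes neither $T_1$ nor the target law. Since $u(y,z,0)=\lambda\omega^zu(y,z,1)$,
$$T_2(y,z,1)=u(y,z,1)E_q[c_1\mid y,z],\qquad T_2(y,z,0)=\omega^zu(y,z,1)E_q[\rho c_1\mid y,z].$$
By (b), $c_1\mapsto T_2$ is a linear surjection, hence an open map. A small change of $c_1$ makes $T_2$ rational.

By (c), a small change of $d_1$ makes every $T_3(y,z,w,1)$ rational. Then $T_3(y,z,w,0)=\omega^z\rho(w)T_3(y,z,w,1)$ is rational too.

For fixed $(y,w)$, the map from $(\bar d_0(y,z,w))_{z=0,1}$ to $(T_4(y,w,r))_{r=1,0}$ has matrix $\left(\begin{smallmatrix}1&1\\1&\omega\end{smallmatrix}\right)$, up to positive row and column factors. By (a) and (c), $d_0\mapsto T_4$ is onto, so a small change of $d_0$ makes $T_4$ rational. By Appendix A, all cells are now rational. ∎

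### C. Proof of Proposition 2

The indicator $R_4$ has no gate. The only gate of $R_3$ is $R_4$, which is direct. The only gate of $R_2$, and of $R_5$, is $R_3$, which is separable. Proposition 1 therefore identifies $\pi_2,\dots,\pi_5$. The gates $R_2$ and $R_5$ of $R_1$ are separable because their only child $R_3$ has $A_3=\{4\}$.

We construct two laws $p^+$ and $p^-$ with equal cells and different target laws. They share $q$ and the scores at $R_1=1$.

*Step 1: the two gates.* Let $z=(z_2,z_5)\in\{\eta,\tfrac12,1-\eta\}^2$. For real $\epsilon$, give $R_2$ and $R_5$ the following scores at $R_1=0$:
$$b_2=\frac{z_2}{z_2+e^{\epsilon}(1-z_2)},\qquad b_5=\frac{z_5}{z_5+e^{-\epsilon}(1-z_5)}.$$
For $\delta\in[\tfrac14,\tfrac34]$, let $\nu$ put mass $(1-\eta)(1-\delta)$ on $(\eta,1-\eta)$ and mass $(1-\eta)\delta$ on $(1-\eta,\tfrac12)$. It spreads the remaining mass $\eta$ uniformly over all nine points. Define
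$$\mu(\epsilon)=E_\nu[b_2b_5],\qquad\Delta(\epsilon)=E_\nu[b_5-b_2]/\mu(\epsilon).$$
These are smooth in $(\eta,\delta,\epsilon)$ up to $\eta=0$, where
$$\mu=\frac{\delta}{1+e^{-\epsilon}},\qquad \Delta=1+\frac{(1-2\delta)(1+e^{-\epsilon})}{\delta}.$$
There $\mu'(0)>0$ for all $\delta$, while $\Delta'(0)$ is negative at $\delta=\tfrac14$ and positive at $\delta=\tfrac34$. Fix $\eta>0$ so small that these signs persist. For every small $\epsilon>0$, the intermediate value theorem gives $\delta=\delta_\epsilon$ with
$$\Delta(\epsilon)=\Delta(-\epsilon),\qquad\mu(\epsilon)\ne\mu(-\epsilon).\tag{9}$$

*Step 2: matching the observed margins of $T_1$.* Let $X_2,X_5$ be binary and $q(y)=1$. Let $q(z\mid y)$ be $\nu$ if $x_2=x_5$, and $\nu$ with its coordinates swapped otherwise. In $p^\pm$ use the parameter $\pm\epsilon$, with the same $\delta_\epsilon$, and set $a(y)=1/E_q[b_2b_5\mid y]$. When $x_2=x_5$ we have $a(y)=1/\mu(\pm\epsilon)$, so the target laws differ by (9).

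Both laws have $T_1(y,11)=1$. Put $\psi_\epsilon(r)=E_\nu[b(r\mid z)]/\mu(\epsilon)$. Under $p^+$, the entry $T_1(y,r)$ is $\psi_\epsilon(r_2,r_5)$ if $x_2=x_5$, and $\psi_{-\epsilon}(r_5,r_2)$ otherwise. Summing over either coordinate of $y$ gives
$$\Psi(r_2,r_5)=\psi_\epsilon(r_2,r_5)+\psi_{-\epsilon}(r_5,r_2).$$
Under $p^-$ the same sum is $\Psi(r_5,r_2)$. By (9), $\Psi(0,1)-\Psi(1,0)=\Delta(\epsilon)-\Delta(-\epsilon)=0$. So the observed margins of $T_1$ agree.

*Step 3: matching $T_2,T_3,T_4$.* Let $X_4$ be a noisy copy of $(y,z)$ and $X_1$ a noisy copy of $(y,z,w)$, with matrices that do not depend on $\epsilon$. In $p^+$ set $c_r=d_s=\tfrac12$. We have
$$u^+(y,z,r)/u^-(y,z,r)=\alpha(y,z)\,e^{2\epsilon(r_5-r_2)},$$
where $\alpha\to1$ as $\epsilon\to0$. In $p^-$ set $c_r=e^{2\epsilon(r_5-r_2)}c$, and solve
$$E_q[c\mid y,z]=\frac{\alpha(y,z)}{2},\qquad \bar d_1(y,z,w)=\frac{\alpha(y,z)}{4c(w)}.$$
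Then $T_2$ and $T_3$ agree, and $c_r,d_1\to\tfrac12$.

For each $(y,w)$, equality of $T_4$ is a system of four linear equations in the nine unknowns $\bar d_0(y,z,w)$. Let $\epsilon\to0$ along a sequence on which $\delta_\epsilon$ converges. The limiting system is solved by $\bar d_0=\tfrac12$. Up to positive factors, its matrix is $(b(r\mid z))_{r,z}$. This is a tensor product of two $2\times3$ matrices of rank two, so it has full row rank.

The nearby systems therefore have solutions tending to $\tfrac12$, and these determine $d_0\to\tfrac12$. For small $\epsilon$ in the sequence, all scores lie in $(0,1)$ and all cells agree. ∎

### D. Proof of Proposition 4

Define two DAGs on three variables, both containing $R_1\to R_2\to R_3$:

- $\mathcal H_1$ has $(A_1,A_2,A_3)=(\{3\},\{1\},\{2\})$ and the edge $R_1\to R_3$;
- $\mathcal H_2$ has $(A_1,A_2,A_3)=(\{3\},\{1\},\{1\})$ and no edge $R_1\to R_3$.

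In this part, $q(x)=p(x,R_1=1)$, $a=(1-\pi_1)/\pi_1$, $b=\pi_2^1$, and $d_s(x)=p(R_3=1\mid x,R_1=0,R_2=s)$.

**Lemma 2.** *The target law is not identified in any DAG that contains a self-censoring edge, $\mathcal C_2$, $\mathcal C_3$, $\mathcal H_1$ or $\mathcal H_2$.*

The first two cases are known [10, 11].

*Proof.* It suffices to treat the five graphs themselves, since further variables and indicators can be made independent and further edges left unused.

Let $q$ have total mass $\tfrac12$. Unless stated otherwise, let the scores of $R_2,R_3$ at $R_1=1$ be $\tfrac12$. Let $a(x_{A_1})$ range over functions near $1$ with $E_q[a]=1$. The target law $q(1+a)$ varies with $a$, while $p(R_1=0)$ and the cells with $R_1=1$ do not. This settles self-censoring.

For the other graphs, it suffices to keep constant $p(x_2,R_1=0,R_2=1)$ and, when $k=3$, the cells with $R_1=0,R_3=1$. The remaining cells follow by subtraction. The following choices achieve this, and give valid scores for $a$ near $1$.

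*For $\mathcal C_2$,* let $X_1$ be a noisy copy of $X_2$, and solve $aE_q[b\mid x_2]=\tfrac12$.

*For $\mathcal C_3$,* let $X_3$ be a noisy copy of $X_2$, and $X_1$ of $(X_2,X_3)$. Solve $aE_q[b\mid x_2]=\tfrac12$, and then
$$ab\,E_q[d_1\mid x_2,x_3]=a(1-b)E_q[d_0\mid x_2,x_3]=\tfrac14.$$

*For $\mathcal H_1$,* let $X_2$ be a noisy copy of $X_3$, and $X_1$ of $(X_2,X_3)$. Take $d_1=\tfrac12$, and solve $aE_q[b\mid x_2,x_3]=\tfrac12$ and $(a-\tfrac12)E_q[d_0\mid x_3]=\tfrac14$.

*For $\mathcal H_2$,* let $X_1=(V,U)$, where $V$ is a noisy copy of $X_3$ and $U$ is an independent uniform sign. Let $X_2$ be independent of the rest. Take $d_1=\tfrac12$ and $d_0=\tfrac12+U/4$ for both values of $R_1$. Put $b=f(V)+Ug(V)$, where $aE_q[f\mid x_3]=\tfrac12$ and $aE_q[g\mid x_3]=2(a-1)$. Then $aE_q[b\mid x_2,x_3]=\tfrac12$, and
$$aE_q[(1-b)d_0\mid x_3]=\tfrac12(a-\tfrac12)-\tfrac12(a-1)=\tfrac14.\qquad∎$$

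*Proof of Proposition 4.* The DAG contains none of the graphs in Lemma 2. A gate $R_j$ of $R_i$ with no indicator children has $j\in A_i$. Since $\mathcal C_2$ is excluded, $i\notin A_j$, so this gate is direct. If no directed path passes through three indicators, all gates are of this kind. Proposition 1, with no exceptional gate, then gives a rational formula.

Otherwise label the indicators so that $R_1\to R_2\to R_3$. Then $R_3$ is direct whenever it is a gate, so $\pi_3$, $\pi_2$ and $q$ have rational formulas. It remains to find $\pi_1$, which is observed if $A_1=\emptyset$. Assume $A_1\ne\emptyset$.

*Case 1: $1\notin A_2$.* By Proposition 1, it suffices to find $b$, which is observed if $A_2=\emptyset$. Let $A_2=\{3\}$, so that $2\notin A_3$. If $1\in A_3\cap B_3$, then $3\notin A_1$ and the graph is $\mathcal C_3$, which is excluded.

Hence $A_3\cap B_3=\emptyset$, and conditioning on $R_{A_3}=\mathbf 1$ identifies $d_0$ and $d_1$. Also, $p(x,R=011)/p(x,R=111)$ does not depend on $x_1$. This ratio is therefore observed, and $p(x,R=011)$ is known. We obtain $b$ from
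$$p(x_3,R=001)=\frac{1-b(x_3)}{b(x_3)}\sum_{x_1,x_2}p(x,R=011)\,\frac{d_0(x)}{d_1(x)}.$$

*Case 2: $1\in A_2$.* Excluding $\mathcal C_2$ gives $A_1=\{3\}$, and excluding $\mathcal H_2$ gives $1\notin A_3$. If $A_3=\emptyset$, fixing $R_3$ yields $p(x_3,r_1)$ and hence $\pi_1$.

If $A_3=\{2\}$, excluding $\mathcal C_2$ and $\mathcal H_1$ gives $A_2=\{1\}$ and $B_3=\{2\}$. Here we use a linear system, as in [8, 9]. The score $d_0(x_2)$ satisfies
$$\sum_{x_2}q(x)d_0(x_2)=\frac{p(x_1,x_3,R=101)}{1-\pi_2(x_1)}\quad\text{for all }x_1,x_3.$$
Let $d^*$ be any solution, found by Gaussian elimination. Since $b$ depends only on $x_1$,
$$p(x_3,R=001)=a(x_3)\sum_{x_1,x_2}q(x)\{1-b(x_1)\}\,d^*(x_2).$$
We also have $p(x_2,x_3,R=011)=\pi_3(x_2)\,a(x_3)\sum_{x_1}q(x)b(x_1)$. Combining the two equations eliminates $b$:
$$p(x_3,R=001)+\sum_{x_2}\frac{d^*(x_2)}{\pi_3(x_2)}\,p(x_2,x_3,R=011)=a(x_3)\sum_{x_1,x_2}q(x)\,d^*(x_2).$$
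The last sum equals $\sum_{x_1,x_2}q(x)d_0(x_2)$, which is positive. This gives $a$, and hence $\pi_1$, without roots. ∎
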